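# Odd Frequency Relations in the Induced Norm Analysis of Lightly Damped Linear Systems for Nonnegative Input Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the $L_{p+}$ induced norm, that is, the $L_p$ gain under nonnegative inputs, of single-input resonator banks in the limit of light damping. Ebihara et al. showed that its ratio to the $L_p$ induced norm is at least $2^{(1-p)/p}$, and for $p=2$ they obtained better lower bounds from a rectified sinusoid.

In the first part, we attach to the resonance frequencies a constant that bounds the limiting ratio from above and is attained for $p=2$. Let $k\ge3$ be odd, and suppose that no odd number $l\le k$ of the signed frequencies sums to zero. The constant then equals $2^{(1-p)/p}$ if the conjugate exponent $q$ is an odd integer at most $k$. For every other $p\in(1,\infty)$ it can be arbitrarily close to one. The ratio itself can be close to one if $p\le2$ and $q\notin\{3,4,\dots,k\}$, with several outputs when $p<2$.

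In the second part, we construct for every $N$ a stable finite-dimensional single-input single-output system on which all rectified $N$-tone inputs underestimate the $L_{2+}$ induced norm by a factor arbitrarily close to $\sqrt2$. Hence no fixed number of tones has a better worst-case guarantee than one tone. Finally, for banks with equal peaks in ReLU feedback, we show that the limiting critical gain is the square of the gain certified by the $L_{2+}$ small-gain theorem.

## 1 Introduction

The $L_{p+}$ induced norm $\|G\|_{p+}$ measures how much a linear system $G$ amplifies nonnegative inputs. For $p=2$, it can replace the standard induced norm in small-gain tests for loops with rectified linear units (ReLUs) [1–3]. Ebihara et al. [1] proved that

$$\|G\|_{p+}\ge\nu_p^\star\|G\|_p,\qquad \nu_p^\star:=2^{(1-p)/p},\tag{1}$$

and that this *uniform infimum* is sharp. For $p=2$, they computed better lower bounds by injecting a half-wave rectified sinusoid and collecting the response to its harmonics. They left the accuracy of these bounds as a topic for future work.

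The natural refinement is to rectify several tones at once, so that sums and differences of frequencies also contribute. One might expect a resonant system that rejects all low-order products of rectification to lie near the uniform infimum. We show that it can lie at the opposite extreme. The reason is a fact about Fourier series: a nonnegative signal can have 99% of its power on a set of frequencies that contains no solution of $\omega_1+\omega_2=\omega_3$, and no other odd relation up to a prescribed order.

We work with single-input resonator banks whose damping tends to zero. We first ask what the absence of low-order odd relations implies (Problem 1). It forces the uniform infimum at the exponents $p=3/2,5/4,7/6,\dots$, once relations up to order $3,5,7,\dots$, respectively, are excluded. At $p=2$, the ratio can still be arbitrarily close to one. We then determine the worst-case accuracy of $L_{2+}$ lower bounds based on $N$ tones (Problem 2). Lastly, we find the limiting stability threshold of the ReLU loop for banks with equal peaks (Problem 3).

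Earlier work is discussed in Subsection 2.5, after the problems have been stated.

## 2 Preliminaries, Motivations, and Problem Settings

### 2.1 Notation

Throughout, $1<p<\infty$ and $q=p/(p-1)$, so that $\nu_p^\star=2^{-1/q}$. The imaginary unit is $j$. We write $y_\pm=\max(\pm y,0)$ and $y^{\langle r\rangle}=|y|^r\operatorname{sgn}y$. As in [1], vector signals carry the norm $\|z\|_p=(\int\sum_i|z_i|^p)^{1/p}$, and

$$\|G\|_p=\sup_{\|w\|_p=1}\|Gw\|_p,\qquad \|G\|_{p+}=\sup_{\|w\|_p=1,\ w\ge0}\|Gw\|_p .$$

The time mean of an almost periodic function is $M\{\cdot\}$, and $[y]_q=M\{|y|^q\}^{1/q}$. The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and the group $\mathbb F_2^n$ carry their uniform probability measures. The *rank* of a set of real numbers is the dimension of its span over $\mathbb Q$.

For a probability density $\psi$ on $\mathbb R$, let $\psi_L(s)=\psi(s/L)/L$. If $\lambda\in\mathbb R^d$ has rationally independent entries, the Kronecker–Weyl theorem gives

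$$\int F(\lambda(t+s))\,\psi_L(s)\,ds\to\int_{\mathbb T^d}F\qquad(L\to\infty),\tag{2}$$

uniformly in $t$ and in $F$ from a compact subset of $C(\mathbb T^d)$.

### 2.2 Preliminaries on Frequency Sets and Resonator Banks

**Definition 1.** A *frequency set* is a finite nonempty set $\Omega=-\Omega\subset\mathbb R\setminus\{0\}$. An *odd relation of order $l$* is an identity $\omega_1+\dots+\omega_l=0$ with $l$ odd and $\omega_i\in\Omega$, repetitions being allowed. For odd $k$, the set is *$k$-free* if it has no odd relation of order at most $k$. The same terms apply to subsets of any abelian group.

Let $V(\Omega)$ be the space of real trigonometric polynomials with frequencies in $\Omega$. We can write $\Omega\subset\{\mathbf n\cdot\lambda:\mathbf n\in\mathbb Z^d\}$ with $\lambda$ as in (2). Each $y\in V(\Omega)$ then has the form $y(t)=\tilde y(\lambda t)$, and time means become integrals over $\mathbb T^d$.

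**Definition 2.** Let $K(t)=\sum_{\omega\in\Omega}K_\omega e^{j\omega t}$ be a nonzero element of $V(\Omega)^{n_z}$, and let $\zeta>0$. The *resonator bank* $G_{K,\zeta}$ is the single-input system with impulse response $\zeta e^{-\zeta t}K(t)$, that is,

$$G_{K,\zeta}(s)=\sum_{\omega\in\Omega}\frac{\zeta K_\omega}{s+\zeta-j\omega}.$$

If $n_z=1$ and every $K_\omega$ is $1$, we call it the *flat bank* $G_{\Omega,\zeta}$.

These systems are real, causal, stable, and finite-dimensional. Define

$$\kappa_p(\Omega):=\max_{y\in V(\Omega)\setminus\{0\}}\frac{[y_+]_q}{[y]_q}\in[\nu_p^\star,1).\tag{3}$$

**Proposition 1.**

(a) The limit $\rho_p(K):=\lim_{\zeta\to0}\|G_{K,\zeta}\|_{p+}/\|G_{K,\zeta}\|_p$ exists. It equals $\|T\|_{p+}/\|T\|_p$, where $T$ is convolution with $\tilde K$ on $\mathbb T^d$. Moreover, $\nu_p^\star\le\rho_p(K)\le\kappa_p(\Omega)$.

(b) As $\zeta\to0$, we have $\|G_{\Omega,\zeta}\|_2\to1$ and $\|G_{\Omega,\zeta}\|_{2+}\to\kappa_2(\Omega)$.

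(c) For the $L_p$-to-$L_\infty$ gain, the maximum over scalar $K$ of the corresponding limiting ratio is $\kappa_p(\Omega)$.

This is a transference result in the manner of de Leeuw [6]. Appendix A contains a direct proof.

### 2.3 Motivations: Relevance of Odd Relations to Lower Bounds

By [1, Section 5], a single-input system with peak frequency $\omega^\star\in(0,\infty)$ can attain $\nu_2^\star$ only if it blocks the frequencies $0,2\omega^\star,4\omega^\star,\dots$. This excludes from its passband the odd relations $\omega^\star+\dots+\omega^\star-2m\omega^\star=0$.

To probe relations among more frequencies, let $\mathcal W_N$ be the set of nonzero signals

$$w(t)=\Big(c_0+\sum_{i=1}^Nc_i\cos(\omega_it+\phi_i)\Big)_+ ,$$

where all parameters are arbitrary real numbers. For a stable finite-dimensional single-input single-output (SISO) system with steady-state output $z$, put

$$\mu_N(G):=\sup_{w\in\mathcal W_N}[z]_2/[w]_2 .$$

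The rectified-sinusoid bounds of [1, Section 5.2] are at most $\mu_1(G)$, however many harmonics they retain. They are also at least $\|G\|_2/\sqrt2$. Hence

$$\tfrac1{\sqrt2}\|G\|_2\le\mu_1(G)\le\mu_2(G)\le\dots\le\|G\|_{2+}\le\|G\|_2 .\tag{4}$$

For each fixed $G$, the bounds $\mu_N(G)$ converge to $\|G\|_{2+}$. To see this, repeat a nearly optimal compactly supported input with a long period and take Fejér means.

### 2.4 Problem Settings

**Problem 1 (Effect of Odd Relations).** Determine when $\kappa_p(\Omega)=\nu_p^\star$. Determine how large $\kappa_p(\Omega)$ and $\rho_p(K)$ can be when $\Omega$ is $k$-free.

**Problem 2 (Accuracy of Multisine Lower Bounds).** For each $N$, find the infimum of $\mu_N(G)/\|G\|_{2+}$ over nonzero stable finite-dimensional SISO systems.

**Problem 3 (ReLU Gain Margin).** As $\zeta\to0$, find the critical gain $\gamma$ of the loop

$$z=G_{\Omega,\zeta}w,\qquad w=\gamma z_+ .\tag{5}$$

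### 2.5 Novel Aspects Over [1–5]

(i) The works [1–3] provide upper bounds, the uniform infimum, and lower bounds. For the single-tone bounds of [1], the guaranteed accuracy is the factor $1/\sqrt2$ in (4). Theorem 4 shows that this factor is optimal for every fixed number of tones.

(ii) The closest results in harmonic analysis concern trigonometric polynomials with nonnegative coefficients. Déchamps-Gondim, Lust-Piquard, and Queffélec [4] showed that these can concentrate only half of their squared $L_2$ norm in arbitrarily small neighborhoods of $\pi$. Bonami and Révész [5] obtained full concentration for exponents that are not even integers. There, positivity and the norm are on opposite sides of the Fourier transform. Here they are on the same side. The exceptional exponents turn out to be the odd integers, and $2$ is not exceptional.

(iii) We borrow the amplification of a strict inequality by tensor powers from the Riesz product arguments in [5] and the works cited there. Removing short cycles one step at a time is familiar from constructions of graphs with large girth and chromatic number [7]. The new steps are Lemmas 1 and 2, which remove odd relations while nearly preserving positivity, and the construction in Appendix B.

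## 3 Main Results for the Effect of Odd Relations

### 3.1 Frequency Sets That Force the Uniform Infimum

**Theorem 1.** If $q$ is an odd integer, then $\kappa_p(\Omega)=\nu_p^\star$ if and only if $\Omega$ is $q$-free. Otherwise, $\kappa_p(\Omega)=\nu_p^\star$ if and only if $\Omega$ has no odd relation of any order.

**Proof of Theorem 1.** By considering $y$ and $-y$ in (3), we see that $\kappa_p(\Omega)=\nu_p^\star$ is equivalent to

$$M\{y^{\langle q\rangle}\}=0\quad\text{for all }y\in V(\Omega).\tag{6}$$

If $l$ is odd and there is no relation of order $l$, then $M\{y^l\}=0$. This proves sufficiency for odd $q$. For the other $q$, approximate $x^{\langle q\rangle}$ uniformly on $[-\sup|y|,\sup|y|]$ by odd polynomials.

Conversely, suppose that there is an odd relation of order $l$, with $l\le q$ if $q$ is an odd integer. Let $y$ be the centered stationary Gaussian element of $V(\Omega)$ with covariance $r(t)=|\Omega|^{-1}\sum_{\omega\in\Omega}e^{j\omega t}$. Let $H_l$ be the monic Hermite polynomial for a standard normal variable $\xi$. Since $\mathbb E[H_l(y(0))\mid y(t)]=r(t)^lH_l(y(t))$, we have

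$$\mathbb E\big[H_l(y(0))\,M\{y^{\langle q\rangle}\}\big]=c_l\,M\{r^l\},\qquad c_l:=\mathbb E[\xi^{\langle q\rangle}H_l(\xi)].$$

The number $|\Omega|^lM\{r^l\}$ counts the relations of order $l$, so it is positive.

For $\varphi(x)=x^{\langle q\rangle}$, we have $x\varphi'=q\varphi$. Combining this with $xH_l=H_{l+1}+lH_{l-1}$ and $\mathbb E[\varphi'H_n]=\mathbb E[\varphi H_{n+1}]$ gives $qc_l=c_{l+2}+lc_l$. Therefore

$$c_l=\mathbb E|\xi|^{q+1}\,(q-1)(q-3)\cdots(q-l+2)\ne0,$$

and (6) fails. ∎

**Remark 1.** A bank whose positive frequencies lie in an octave $[\omega_0,2\omega_0)$ has a $3$-free frequency set. It therefore satisfies $\rho_{3/2}(K)=\nu_{3/2}^\star$, whatever its residues. For $\Omega=\{\pm2,\pm3\}$, the relation $2+2+2-3-3=0$ shows that $\kappa_p(\Omega)=\nu_p^\star$ only at $p=3/2$.

### 3.2 Frequency Sets Without Low-Order Odd Relations

Theorem 1 does not say how large the effect of high-order relations can be. The following result is the core of the paper.

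**Theorem 2.** Let $k\ge3$ be odd. Then

$$\sup_{\Omega\ k\text{-free}}\kappa_p(\Omega)=\begin{cases}\nu_p^\star,& q\in\{3,5,\dots,k\},\\ 1,&\text{otherwise.}\end{cases}$$

In the second case, the supremum is approached by sets $\Omega$ with the following additional property:

**(P$_k$)** No subset of $\Omega$ of rank less than $k$ has an odd relation of any order.

The first case follows from Theorem 1. For the rest of this subsection, assume $q\notin\{3,5,\dots,k\}$.

We first work on $\mathbb F_2^n$. Write a real function as $u=\sum_a\hat u(a)\chi_a$, where $\chi_a(x)=(-1)^{a\cdot x}$, and put $\operatorname{spec}u=\{a:\hat u(a)\ne0\}$. The first lemma separates the spectrum of a function from that of its modulus.

**Lemma 1.** For every $\delta>0$, there are real functions $f,v$ on some $\mathbb F_2^r$ with $\|f\|_q=1$ and $\|v-|f|\|_q\le\delta$, such that no element of $\operatorname{spec}v$ is a sum of fewer than $k$ elements of $\operatorname{spec}f$.

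**Proof of Lemma 1.** A continuous function whose $k$-th finite differences all vanish is a polynomial of degree less than $k$, as one sees by mollifying it. By the assumption on $q$, the function $|x|^{q-1}$ is not such a polynomial. Hence there is a function

$$g(x)=\alpha_0+\sum_{i=1}^k\alpha_i(-1)^{x_i}\quad\text{on }\mathbb F_2^k$$

with $\int|g|^{q-1}\chi_{\mathbf 1}\ne0$, where $\mathbf 1=(1,\dots,1)$. Normalize it so that $\|g\|_q=1$.

The derivative of $\eta\mapsto\||g|+\eta\chi_{\mathbf 1}\|_q^q$ at zero is $q\int|g|^{q-1}\chi_{\mathbf 1}\neq0$. Thus some $h=|g|+\eta\chi_{\mathbf 1}$ has $\|h\|_q<1$. On $(\mathbb F_2^k)^m$, put

$$f=g^{\otimes m},\qquad v=|g|^{\otimes m}-h^{\otimes m}.$$

Then $\|v-|f|\|_q=\|h\|_q^m\le\delta$ for large $m$.

The Fourier coefficients of $|g|$ and $h$ differ only at $\mathbf 1$. Every element of $\operatorname{spec}v$ therefore has one of its $m$ blocks equal to $\mathbf 1$, which has Hamming weight $k$. In contrast, every block of an element of $\operatorname{spec}f$ has weight at most one. ∎

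**Lemma 2.** Let $u:\mathbb F_2^n\to\mathbb R$, $\tau\in\mathbb F_2^n$, and $\delta>0$. There is a real function $u'$ on some $\mathbb F_2^n\times\mathbb F_2^r$ such that:

(a) $\big|\|u'_\pm\|_q-\|u_\pm\|_q\big|\le\delta\|u\|_q$.

(b) If $(a,b)\in\operatorname{spec}u'$, then $a\in\operatorname{spec}u$.

(c) The set $\operatorname{spec}u'$ has no relation $\sum_{i=1}^l(a_i,b_i)=0$ with $l\le k$ in which $a_i\cdot\tau=0$ for exactly one index $i$.

**Proof of Lemma 2.** Put

$$u_0(x)=\tfrac12\big(u(x)+u(x+\tau)\big),\qquad u_1(x)=\tfrac12\big(u(x)-u(x+\tau)\big).$$

The spectrum of $u_i$ consists of the elements $a\in\operatorname{spec}u$ with $a\cdot\tau=i$. With $f,v$ from Lemma 1, define

$$u'(x,x')=u_0(x)v(x')+u_1(x)f(x').$$

Replacing $v$ by $|f|$ changes $u'$ by at most $\delta\|u\|_q$ in norm. The resulting function equals $|f(x')|u(x)$ where $f(x')\ge0$, and $|f(x')|u(x+\tau)$ elsewhere. Its positive and negative parts have exactly the norms $\|u_\pm\|_q$. This proves (a), and (b) is immediate.

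In a relation as in (c), one $b_i$ would lie in $\operatorname{spec}v$ and the other $l-1<k$ would lie in $\operatorname{spec}f$. Lemma 1 excludes this. ∎

**Proof of Theorem 2.** Fix $\varepsilon\in(0,1)$.

*Step 1: Construction on $\mathbb F_2^n$.* For $l=1,3,\dots,k$, we construct a function $u$ with $l$-free spectrum and

$$\|u_+\|_q>(1-\varepsilon)\|u\|_q.\tag{7}$$

For $l=1$, take $u=1_{\{0\}}-2^{-n}$. Its spectrum omits $0$. Since $\|u_+\|_q=2^{-n/q}(1-2^{-n})$ and $\|u_-\|_q\le2^{-n}$, inequality (7) holds for large $n$.

Now suppose that $u$ on $\mathbb F_2^n$ satisfies (7) and has $(l-2)$-free spectrum. Apply Lemma 2 successively, once for each $\tau\in\mathbb F_2^n$, padding $\tau$ with zeros in the added coordinates. There are finitely many steps, so (7) is preserved if $\delta$ is small enough.

By (b), an odd relation in the final spectrum projects to a relation of the same order in every earlier spectrum. Its order is therefore at least $l$. Suppose that the order equals $l$, and let $a_1+\dots+a_l=0$ be its projection to $\operatorname{spec}u$.

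No odd number of $a_1,\dots,a_{l-1}$ sums to zero, because $\operatorname{spec}u$ is $(l-2)$-free. The linear system $a_i\cdot\tau=1$, $i<l$, is thus solvable over $\mathbb F_2$. A solution also satisfies $a_l\cdot\tau=0$, because $l-1$ is even. This contradicts (c) at the step that used this $\tau$, and the induction is complete.

*Step 2: Passage to real frequencies.* Let $u$ on $\mathbb F_2^d$ satisfy (7) and have $k$-free spectrum. The function

$$\sum_a\hat u(a)\prod_{i:\,a_i=1}\operatorname{sgn}\cos\theta_i\quad\text{on }\mathbb T^d$$

has the same distribution as $u$. A square wave has only odd harmonics, so each frequency $\mathbf n\in\mathbb Z^d$ of this function reduces modulo $2$ to an element of $\operatorname{spec}u$.

Fejér means converge in $L_q$, so one of them still satisfies (7). Let $S$ be its Fourier support, and put $\Omega=\{\mathbf n\cdot\lambda:\mathbf n\in S\}$ with $\lambda$ as in (2). Then $\kappa_p(\Omega)>1-\varepsilon$. Reduction modulo $2$ shows that $\Omega$ is $k$-free.

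*Step 3: Property (P$_k$).* Suppose that a subset of $\Omega$ of rank $s<k$ has an odd relation. The reductions $a$ of its integer vectors span at most $s$ dimensions over $\mathbb F_2$. The vectors $(a,1)$ then span at most $s+1$ dimensions, and the odd relation puts $(0,1)$ in their span. Hence $(0,1)$ is a sum of at most $s+1\le k$ of them. This is an odd relation of order at most $k$ in $\operatorname{spec}u$, a contradiction. ∎

**Remark 2.** For $p=2$, let $y$ attain the maximum in (3) for this $\Omega$. The nonnegative signal $y_+$ has at least a fraction $(1-\varepsilon)^2$ of its power on $\Omega$. Yet by (P$_k$) and Theorem 1, no nonnegative *periodic* signal has more than half of its power on $\Omega$.

### 3.3 The Ratio of Induced Norms for $1<p\le2$

By Proposition 1, Theorem 2 settles the question for the $L_2$ induced norm, and for the $L_p$-to-$L_\infty$ gain for every $p\in(1,\infty)$. For the $L_p$ induced norm with $p\neq2$, the constant $\kappa_p$ is only an upper bound, and a separate construction is needed.

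**Theorem 3.** Let $k\ge3$ be odd and $1<p\le2$. Consider all resonator banks with $k$-free frequency sets and any number of outputs.

(a) If $q\in\{3,5,\dots,k\}$, each of them has $\rho_p(K)=\nu_p^\star$.

(b) If $q\notin\{3,4,5,\dots,k\}$, the supremum of $\rho_p(K)$ is $1$. For $p=2$, one output suffices.

The proof is in Appendix B. For $k=3$, the two cases cover the whole interval $1<p\le2$. The supremum is $2^{-1/3}$ at $p=3/2$, and it is $1$ at every other point.

## 4 Main Results for the Accuracy of Multisine Lower Bounds

**Theorem 4.** For every $N\ge1$ and $\varepsilon>0$, there is a frequency set $\Omega$ such that, as $\zeta\to0$,

$$\|G_{\Omega,\zeta}\|_2\to1,\qquad \|G_{\Omega,\zeta}\|_{2+}\to\kappa_2(\Omega)>1-\varepsilon,\qquad \mu_N(G_{\Omega,\zeta})\to\tfrac1{\sqrt2}.$$

Consequently, the infimum in Problem 2 equals $1/\sqrt2$ for every $N$.

Take $\Omega$ from Theorem 2, with $p=2$ and an odd $k>N$. The tones of a test input need not belong to $\Omega$. They may also depend on $\zeta$, and the bias $c_0$ may turn the input into arbitrarily narrow pulses. The next lemma handles all these cases together. Fix a smooth probability density $\psi$ supported in $[-1,1]$.

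**Lemma 3.** For every $\delta>0$, there is $L>0$ such that every $w\in\mathcal W_N$ satisfies

$$\sum_{\omega\in\Omega}\Big|\int w(t)e^{-j\omega t}\psi_L(t)\,dt\Big|^2\le\Big(\frac12+\delta\Big)\int w^2\psi_L .\tag{8}$$

We use the Turán–Nazarov inequality [8]. If $f$ is a linear combination of $m$ exponentials $e^{j\xi t}$ with real $\xi$, and $E$ is a subset of positive measure of an interval $I$, then

$$\sup_I|f|\le(A|I|/|E|)^{m-1}\sup_E|f|,\tag{9}$$

where $A$ is an absolute constant.

**Proof of Lemma 3.** Suppose that the claim fails. Then there are $L_n\to\infty$ and $w_n=(f_n)_+\in\mathcal W_N$, where $f_n$ is the multisine before rectification, such that

$$\int w_n^2\psi_{L_n}=1,\qquad \int w_ne^{-j\omega t}\psi_{L_n}\to b_\omega,\qquad\sum_{\omega\in\Omega}|b_\omega|^2>\tfrac12 .$$

*Step 1: The functions $f_n$ are uniformly bounded on $I_n=[-L_n,L_n]$.* Some $b_\omega$ is nonzero, so $\int w_n\psi_{L_n}\ge\beta>0$ for large $n$. The sets $\{w_n<\beta/4\}$ and $\{w_n>4/\beta\}$ each contribute at most $\beta/4$ to this integral. Hence the set

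$$E_n=\{t\in I_n:\beta/4\le w_n(t)\le4/\beta\}$$

satisfies $\int_{E_n}\psi_{L_n}\ge\beta^2/8$. It follows that $|E_n|/|I_n|$ is bounded away from zero. Since $f_n=w_n$ on $E_n$, inequality (9) gives $|f_n|\le B$ on $I_n$, with $B$ independent of $n$.

*Step 2: Only frequencies in a set of rank at most $N$ are excited.* Let $\omega^{(n)}\in\mathbb R^N$ list the tones of $f_n$. Pass to a subsequence along which $\mathbf n\cdot\omega^{(n)}$ converges in $[-\infty,\infty]$ for every $\mathbf n\in\mathbb Z^N$. The finite limits form a group $\Lambda$. It is a homomorphic image of a subgroup of $\mathbb Z^N$, so its rank is at most $N$.

Fix $\omega\in\Omega\setminus\Lambda$ and a polynomial $P$, and put $F_n=P(f_n)e^{-j\omega t}$. These functions are uniformly bounded on $I_n$. For large $n$, they are combinations of a bounded number of exponentials $e^{j\xi t}$, with $|\xi|$ bounded away from zero.

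The operator $\prod_\xi\big(1-(j\xi)^{-1}\frac d{dt}\big)$ annihilates $F_n$. Thus $F_n$ is a combination, with bounded coefficients, of a bounded number of its derivatives of positive order. Integration by parts gives $\int F_n\psi_{L_n}=O(1/L_n)$. Approximating $x_+$ uniformly on $[-B,B]$ by polynomials, we conclude that $b_\omega=0$.

*Step 3: Contradiction.* The function $y=\sum b_\omega e^{j\omega t}$ belongs to $V(\Omega\cap\Lambda)$. By (P$_k$) and Theorem 1, $[y_+]_2=[y]_2/\sqrt2$. Since $w_n\ge0$, the Cauchy–Schwarz inequality and (2) give

$$[y]_2^2=\lim_n\int w_n\,y\,\psi_{L_n}\le\lim_n\Big(\int y_+^2\psi_{L_n}\Big)^{1/2}=\frac{[y]_2}{\sqrt2}.$$

Hence $\sum|b_\omega|^2=[y]_2^2\le1/2$, a contradiction. ∎

**Proof of Theorem 4.** The first two limits are Proposition 1(b). For the third, fix $\delta>0$ and take $L$ from Lemma 3.

The class $\mathcal W_N$ is invariant under time shifts. Apply (8) to all shifts of $w$ and take the mean. If $w_\xi$ are the Fourier–Bohr coefficients of $w$, Parseval's identity gives

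$$\sum_\xi\Psi(\xi)|w_\xi|^2\le\Big(\frac12+\delta\Big)[w]_2^2,\qquad \Psi(\xi):=\sum_{\omega\in\Omega}\Big|\int e^{j(\xi-\omega)t}\psi_L(t)\,dt\Big|^2 .$$

The function $\Psi$ is continuous, nonnegative, and at least $1$ on $\Omega$. As $\zeta\to0$, the peak of $|G_{\Omega,\zeta}(j\xi)|$ tends to $1$, and $G_{\Omega,\zeta}(j\xi)\to0$ uniformly outside every neighborhood of $\Omega$. For small $\zeta$, we therefore have $|G_{\Omega,\zeta}(j\xi)|^2\le\Psi(\xi)+\delta$ for all $\xi$.

This yields $\mu_N(G_{\Omega,\zeta})^2\le1/2+2\delta$. The matching lower bounds follow from (4). ∎

## 5 Main Results for the ReLU Gain Margin

The $L_{2+}$ small-gain theorem (see [1, Section 2.3.2]) guarantees stability of (5) when $\gamma\|G_{\Omega,\zeta}\|_{2+}<1$. As $\zeta\to0$, it thus certifies the gains below $1/\kappa_2(\Omega)$. The true threshold is the square of this number.

**Theorem 5.** Let $\kappa=\kappa_2(\Omega)$ and $\gamma_0>0$, and use a minimal realization of $G_{\Omega,\zeta}$. The following hold for all sufficiently small $\zeta$.

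(a) If $\gamma_0<\kappa^{-2}$, the loop (5) is globally exponentially stable for every $\gamma\in[0,\gamma_0]$.

(b) If $\gamma_0>\kappa^{-2}$, the loop with $\gamma=\gamma_0$ has an exponentially growing solution.

**Proof of Theorem 5.** Use the realization

$$\dot x_\omega=(j\omega-\zeta)x_\omega+\zeta w,\qquad z=\sum_{\omega\in\Omega}x_\omega,\qquad x_{-\omega}=\bar x_\omega .$$

Put $b_\omega=e^{-j\omega t}x_\omega$ and $y_b(t)=\sum b_\omega e^{j\omega t}$. The Euclidean norm of $b$ is $|b|=[y_b]_2$. The loop becomes

$$\dot b=\zeta F(t,b),\qquad F_\omega(t,b)=-b_\omega+\gamma e^{-j\omega t}(y_b(t))_+ .$$

The field $F$ is uniformly Lipschitz and positively homogeneous in $b$. Its time mean is $\nabla U(b)$, where

$$U(b)=\tfrac12\big(\gamma[(y_b)_+]_2^2-|b|^2\big).$$

Given $\delta>0$, choose $L$ large using (2), and then choose $\zeta$ so that $h=\zeta L$ is small. For every solution and every $t$, the states $b=b(t)$ and $b'=b(t+L)$ then satisfy

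$$|b'-b-h\nabla U(b)|\le h\delta|b|.$$

Let $\mathcal R(b)=2U(b)/|b|^2$. Its maximum is $\gamma\kappa^2-1$. On the unit sphere, $\langle\nabla U,b\rangle=\mathcal R$ and $\nabla\mathcal R=2(\nabla U-\mathcal Rb)$. Since $\nabla U$ is Lipschitz, for $|b|=1$ we obtain

$$|b'|^2=1+2h\big(\mathcal R(b)+O(\delta+h)\big),\tag{10}$$

$$\mathcal R(b')=\mathcal R(b)+h\big(\tfrac12|\nabla\mathcal R(b)|^2+O(\delta+h)\big).\tag{11}$$

These estimates are uniform in $t$ and in $\gamma\in[0,\gamma_0]$. Part (a) follows from (10) and homogeneity.

For (b), we first note that $\mathcal R$ has finitely many critical values. Up to a constant, $[(y_b)_+]_2^2$ is the volume of

$$\{(\theta,s):\theta\in[0,2\pi]^d,\ 0\le s\le(\tilde y_b(\theta))_+^2\}.$$

By [9], the volume of the bounded members of a globally subanalytic family is a polynomial in globally subanalytic functions of the parameter and their logarithms. Hence $\mathcal R$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. Its critical set is then a finite union of connected $C^1$ manifolds [10], and $\mathcal R$ is constant on each of them.

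Choose $0<\alpha<\alpha'<\gamma_0\kappa^2-1$ such that $[\alpha,\alpha']$ contains no critical value. For small $\delta$ and $h$, estimate (11) shows that a step starting in $\{\alpha\le\mathcal R\le\alpha'\}$ increases $\mathcal R$. A step starting in $\{\mathcal R>\alpha'\}$ is too short to bring $\mathcal R$ below $\alpha$. Thus the nonempty cone $\{\mathcal R\ge\alpha\}$ is preserved by every step. In this cone, (10) gives $|b'|^2\ge(1+h\alpha)|b|^2$. ∎

**Corollary 1.** For every $N\geq1$ and $\varepsilon\in(0,1/2)$, there is a flat bank with the following two properties. Its ReLU loop is unstable at $\gamma=1+\varepsilon$. Every loop obtained by retaining at most $N$ of its resonator pairs is globally exponentially stable for all $\gamma\in[0,2-\varepsilon]$.

**Proof of Corollary 1.** Use Theorem 2 with $p=2$, an odd $k>N$, and $\kappa_2(\Omega)^2>1/(1+\varepsilon)$. By (P$_k$) and Theorem 1, each of the finitely many sub-banks has $\kappa_2^2=1/2$. Now apply Theorem 5. ∎

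## 6 Conclusion

For lightly damped single-input resonator banks, we related the gain under nonnegative inputs to odd relations among the resonance frequencies (Theorem 1). Excluding relations up to order $k$ forces the uniform infimum when $q$ is an odd integer at most $k$. For every other $q\in(1,\infty)$, the constant $\kappa_p$ can still be arbitrarily close to one (Theorem 2). As a result, the $1/\sqrt2$ guarantee of the lower bound in [1] cannot be improved by using any fixed number of tones (Theorem 4). We also determined the limiting ReLU gain margin of flat banks (Theorem 5).

Some questions remain open. For the $L_p$-to-$L_p$ ratio, Theorem 3 does not cover $p>2$ or the even integers $q$ with $4\le q<k$, and its construction for $p<2$ uses several outputs. In addition, the systems obtained from Theorem 2 have very large order, and we do not know the smallest order at which these effects occur.

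## Appendix A: Proof of Proposition 1

Let $\mathcal Y=\{T^*\eta:\|\eta\|_q\le1\}$. This is a bounded symmetric subset of $V(\Omega)$, regarded as a space of functions on $\mathbb T^d$. By duality,

$$\|T\|_p=\sup_{y\in\mathcal Y}\|y\|_q,\qquad\|T\|_{p+}=\sup_{y\in\mathcal Y}\|y_+\|_q.\tag{A.1}$$

We show that $\|G_{K,\zeta}\|_{p+}\to\|T\|_{p+}$. The same argument without positive parts gives $\|G_{K,\zeta}\|_p\to\|T\|_p$.

*Lower bound.* Let $W\ge0$ be continuous on $\mathbb T^d$. The steady-state response to $W(\lambda t)$ is

$$\int_0^\infty\zeta e^{-\zeta s}\tilde K(\lambda s)W(\lambda t-\lambda s)\,ds .$$

By (2), it converges uniformly to $(TW)(\lambda t)$ as $\zeta\to0$. Using long truncations of the input, we get $\liminf\|G_{K,\zeta}\|_{p+}\ge\|TW\|_p/\|W\|_p$. Such $W$ are dense among the nonnegative functions in $L_p$.

*Upper bound.* Extend an input $w\ge0$ by zero to $t<0$, and let $z$ be its output. Define

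$$Z_t(\theta)=\int_0^\infty\zeta e^{-\zeta s}\tilde K(\theta+\lambda s)\,w(t-s)\,ds .$$

For $\|\eta\|_q\le1$ and $y=T^*\eta$, we have $\langle\eta,Z_t\rangle=\int_0^\infty\zeta e^{-\zeta s}y(-\lambda s)w(t-s)\,ds$. Hölder's inequality, (2), and (A.1) give

$$\|Z_t\|_p^p\le\big(\|T\|_{p+}+o(1)\big)^p\int_0^\infty\zeta e^{-\zeta s}w(t-s)^p\,ds,$$

uniformly in $t$ and $w$. Hence $\int\|Z_t\|_p^p\,dt\le(\|T\|_{p+}+o(1))^p\|w\|_p^p$.

All $Z_t$ lie in one finite-dimensional space. Given $\varepsilon>0$, we can therefore fix $L$ such that

$$\frac1L\int_0^L|Z_t(\lambda\tau)|_p^p\,d\tau\le(1+\varepsilon)^p\|Z_t\|_p^p .$$

For $0\le\tau\le L$, the signals $t\mapsto z(t+\tau)$ and $t\mapsto Z_t(\lambda\tau)$ are convolutions of $w$ with kernels that differ by $O(\zeta L)$ in $L_1$. Averaging over $\tau$ gives

$$\|z\|_p\le\big((1+\varepsilon)(\|T\|_{p+}+o(1))+O(\zeta L)\big)\|w\|_p .$$

Let $\zeta\to0$ and then $\varepsilon\to0$.

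Part (a) now follows from (A.1). For the flat bank, $T$ is the orthogonal projection onto $V(\Omega)$, which gives (b). For (c), let $g(t)=\zeta e^{-\zeta t}K(t)$. The nonnegative and unrestricted gains are $\max_\pm\|g_\pm\|_q$ and $\|g\|_q$. By (2), their ratio tends to $\max_\pm[K_\pm]_q/[K]_q$. ∎

## Appendix B: Proof of Theorem 3

Part (a), and part (b) for $p=2$, follow from Proposition 1 and Theorem 2. It remains to treat $q>2$, where either $q$ is not an integer or $q>k$. We use three known results.

- **Weissler [11].** Let $P_r$ multiply the $n$-th Fourier coefficient on $\mathbb T$ by $r^{|n|}$. If $r^2=1/(q-1)$, then $\|P_rf\|_q\le\|f\|_2$.
- **Tensorization [12].** Since $p\le q$, operators between complex $L_p$ and $L_q$ spaces satisfy $\|A\otimes B\|_{p\to q}\le\|A\|_{p\to q}\|B\|_{p\to q}$.
- **Bernstein's inequality [13, Chapter 11].** If $F$ is entire, $|F(s)|\le e^{c|s|}$, and $|F|\le1$ on the imaginary axis, then $|F'(0)|\le c$.

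*Step 1: A multiplier with one-signed maximizers.* Let $Q$ be the Fourier multiplier on $\mathbb T$ with value $1$ at $0$, value $\beta>0$ at $\pm1$, and value zero elsewhere. Call a real $w$ *extremal* if it maximizes $\langle Qw,w\rangle$ subject to $\|w\|_p=1$.

By duality and the equality case of Hölder's inequality, an extremal is a positive multiple of $y^{\langle q-1\rangle}$, where $y=Qw=a+b\cos(\theta-\theta_0)$ maximizes

$$J_\beta(y)=\frac{\|y\|_q^2}{a^2+b^2/(2\beta)}.$$

At $\beta_0=1/(q-1)$, Weissler's inequality gives $J_{\beta_0}\le1$. If equality holds at $y=P_rf$, stationarity makes $P_r(y^{\langle q-1\rangle})$ proportional to $f$. Then $(a+bx)^{\langle q-1\rangle}$ is affine on $[-1,1]$, which forces $b=0$. By compactness, all maximizers have $|b|<|a|$ when $\beta$ is close to $\beta_0$.

For $\beta>\beta_0$, the maximizers also have $b\ne0$, because

$$\|1+b\cos\theta\|_q^2=1+\tfrac12(q-1)b^2+O(b^4).$$

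Fix $\beta$ slightly above $\beta_0$, and rescale $Q$ so that the maximum of $\langle Qw,w\rangle$ is $1$. Up to translation and a real factor, every extremal is now $(1+b\cos\theta)^{q-1}$ with $0<b<1$.

By the assumption on $q$, such a function is not a trigonometric polynomial of degree less than $k$. Some extremal therefore has a nonzero Fourier coefficient at a frequency $R\ge k$. Let $\Pi$ be the projection onto the frequencies $\pm R$, and put

$$c:=\max\{\langle\Pi w,w\rangle:w\text{ extremal}\}>0 .$$

The maximum is attained at an extremal $w_0\ge0$.

*Step 2: Complex perturbations.* We claim that, for complex $s\to0$,

$$\|Q+s\Pi\|_{p\to q}\le1+c\,(\operatorname{Re}s)_++o(|s|).\tag{B.1}$$

For $w=w_1+jw_2$ with $w_1,w_2$ real, the reverse Minkowski inequality in $L_{p/2}$ gives

$$\langle Qw,w\rangle=\langle Qw_1,w_1\rangle+\langle Qw_2,w_2\rangle\le\|w_1\|_p^2+\|w_2\|_p^2\le\|w\|_p^2 .$$

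Thus the complex norm of $Q$ is also $1$. If $\|w\|_p\le1$ and $\langle Qw,w\rangle=1$, then $w_1$ and $w_2$ are multiples of extremals, and so $\langle\Pi w,w\rangle\in[0,c]$.

Take $s_n\to0$ and unit vectors $w_n,w_n'\in L_p$ such that

$$\|Q+s_n\Pi\|_{p\to q}=\operatorname{Re}\langle(Q+s_n\Pi)w_n,w_n'\rangle\le1+\operatorname{Re}\big(s_n\langle\Pi w_n,w_n'\rangle\big).$$

Since $Q$ has finite rank, any weak limit pair $(w,w')$ satisfies $\operatorname{Re}\langle Qw,w'\rangle=1$. It follows that $Q^{1/2}w=Q^{1/2}w'$ is a unit vector of $L_2$. Hence $\|(w+w')/2\|_p=1$, and strict convexity gives $w=w'$. Since $\Pi$ also has finite rank, all limit points of $\langle\Pi w_n,w_n'\rangle$ lie in $[0,c]$. This proves (B.1).

*Step 3: Differentiating a tensor power.* On $\mathbb T^m$, define the positive semidefinite multiplier

$$Q_m=\frac1m\sum_{i=1}^mQ^{\otimes(i-1)}\otimes\Pi\otimes Q^{\otimes(m-i)}.$$

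The nonnegative unit vector $W=w_0^{\otimes m}$ satisfies $\langle Q_mW,W\rangle=c$. We show that it is asymptotically optimal. For any unit vectors $W_m\in L_p(\mathbb T^m)$, put

$$F_m(s)=\big\langle(Q+s\Pi/m)^{\otimes m}W_m,W_m\big\rangle .$$

Tensorization gives $|F_m(s)|\le\|Q+s\Pi/m\|_{p\to q}^m$, so the $F_m$ form a normal family. By (B.1), every limit $F$ satisfies $|F(s)|\le e^{c(\operatorname{Re}s)_+}$. Bernstein's inequality gives $|F'(0)|\le c$. Since $F_m'(0)=\langle Q_mW_m,W_m\rangle$, we obtain

$$\sup_{\|W\|_p=1}\langle Q_mW,W\rangle\to c\qquad(m\to\infty).\tag{B.2}$$

*Step 4: The support is $k$-free.* The support $S$ of $Q_m$ consists of the integer vectors with exactly one entry $\pm R$ and all other entries in $\{0,\pm1\}$. In a sum of an odd number $l\le k$ of these vectors, some coordinate receives an odd number of entries $\pm R$. Their sum has modulus at least $R\ge k$. The remaining entries in that coordinate contribute at most $k-1$. Hence the sum is nonzero.

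*Step 5: Realization.* Let $X$ be the space of real trigonometric polynomials with frequencies in $S$. On $X$, the function $\|x\|_2^p$ is a constant multiple of the average of $|\langle x,e\rangle|^p$ over unit vectors $e$. Given $\varepsilon\in(0,1)$, a Riemann sum provides $e_1,\dots,e_{n_z}\in X$ with

$$(1-\varepsilon)\|x\|_2^p\le\sum_i|\langle x,e_i\rangle|^p\le\|x\|_2^p\qquad(x\in X).$$

Put $\tilde K_i(\theta)=(Q_m^{1/2}e_i)(-\theta)$. Then $(\tilde K_i*W)(\theta)=\langle Q_m^{1/2}W(\cdot+\theta),e_i\rangle$, and therefore

$$(1-\varepsilon)\langle Q_mW,W\rangle^{p/2}\le\|TW\|_p^p\le\langle Q_mW,W\rangle^{p/2}.$$

Take $K(t)=\tilde K(\lambda t)$ with $\lambda$ as in (2). Its frequency set is $k$-free by Step 4. By (B.2) and Proposition 1(a), $\rho_p(K)\to1$ as $m\to\infty$ and $\varepsilon\to0$. ∎
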